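# Counterfactual Invariance and Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which causal graphs admit non-constant counterfactually invariant functions when the covariates are continuous. The intervened variable takes finitely many values, hidden variables are arbitrary, and the mechanisms are smooth but need not be invertible. The answer is given by the minimum vertex cuts between the noise and the inputs of the function. If no minimum cut contains a non-descendant of the intervened variable, almost every model has only constant invariants, and nearly invariant bounded functions are nearly constant. If every minimum cut contains one, almost every model has non-constant invariants. Otherwise both behaviours have positive measure. More precisely, the invariants lie between bounds given by the first and last minimum cuts, and both bounds are attained. For Gaussian process mechanisms we obtain an exact classification on every graph.

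## 1 Introduction

A predictor is counterfactually invariant if intervening on a chosen variable $Z$ would not have changed its output. This requirement is used to formalise both fairness (Kusner et al., 2017) and robustness to spurious features (Veitch et al., 2021), and there are methods that aim to enforce it (Quinzan et al., 2024). Such methods can only be useful if non-constant invariant functions exist.

Fawkes and Evans (2023) showed that in almost every discrete model, the invariant functions are just the functions of the non-descendants of $Z$. They asked which more general models admit non-constant invariants, and whether those models are exceptional. Their argument takes a union over the finitely many functions of a discrete input, so it does not apply to continuous variables.

Existing results point in both directions. Invertible mechanisms make counterfactuals deterministic (de Lara et al., 2024), and an invertible decoder lets one recover the latent content shared by a counterfactual pair (von Kügelgen et al., 2021). Linear predictors can remove an effect by residualising (Kichutkin and Marx, 2026). On the other hand, Nilforoshan et al. (2022) give conditions under which causal fairness forces a constant decision rule. We know of no published criterion that covers hidden variables, non-invertible mechanisms and all measurable predictors.

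In this paper we answer the question for smooth models on any graph. We first show that graphs fall into three classes, which can be told apart by a maximum flow computation. We then describe the invariants themselves. The last minimum cut can almost always be recovered from the inputs, so its non-descendants are invariants. Conversely, every invariant is determined by the non-descendants in the first minimum cut, up to a choice of connected component. This converse is stable: it also constrains approximately invariant predictors, with no restriction on their complexity. Finally we show that both bounds are attained.

## 2 Background

**Notation.** The variable $Z$ takes values in a finite set with at least two elements. The causal graph is a finite DAG on $\{Z\}\cup V$. We delete the edges into $Z$, since we always intervene on it. We write $\mathrm{Pa}(v)$ for the parents of $v$ in $V$, and split $V$ into the descendants $\mathrm{De}$ and non-descendants $\mathrm{Nd}$ of $Z$. A predictor sees a non-empty set $O\subseteq V$ of *inputs*. All other vertices of $V$ are hidden from it.

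**Structural Causal Models.** We draw the noise in the graph, as a set $S\subseteq V$ of $m$ parentless vertices. Thus $S\subseteq\mathrm{Nd}$. The noise vector $N=X_S$ has a continuous positive density on $\mathbb R^m$, and its coordinates may be dependent. Every other $v\in V$ has a parent in $V$ and a real value
$$X_v=f_v(X_{\mathrm{Pa}(v)}),$$
where $f_v$ is $C^\infty$. A child of $Z$ has one such mechanism for each value of $Z$. Vector variables are represented by several vertices. We write $X_A(z)$ for the values on $A$ when $Z$ is set to $z$. This is a smooth function of $N$.

### 2.1 Definitions of Invariance and Genericity

**Definition 2.1.** A *predictor* is a real Borel function $\varphi(x_O,z)$, with potential outcomes $\hat Y(z)=\varphi(X_O(z),z)$. If $\hat Y(z)=\hat Y(z')$ almost surely for all $z,z'$, we call this random variable an *invariant*. It is *blind* if $\varphi$ can be chosen not to depend on $z$.

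Blind invariants are the counterfactually invariant functions of Fawkes and Evans. Our existence results give blind invariants, and our impossibility results cover all invariants.

To replace Lebesgue measure on a simplex, we use a concrete form of prevalence (Hunt et al., 1992).

**Definition 2.2.** A *family* is obtained by fixing a model and a degree $d\ge 2m+3$, and replacing each mechanism $f$ by $f+\rho p$. Here $\rho$ is a fixed smooth positive weight, and each mechanism has its own polynomial $p$ of degree at most $d$. Let $\theta$ collect all the coefficients. A property holds for *almost all models* if, in every family, it holds for Lebesgue almost every $\theta$. It has *positive measure* if, in some family, it holds on a set of $\theta$ of positive Lebesgue measure.

So a statement about almost all models applies to almost every polynomial model of degree $d$. It also applies to arbitrarily small random perturbations of any smooth model.

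## 3 Counterfactual Invariance and the Causal Graph

**Definition 3.1.** A set $C\subseteq V$ is a *cut for* $A\subseteq V$ if it meets every directed path from $S$ to $A$, including paths of length zero. We say $C$ *covers* $v$ if it is a cut for $\{v\}$. A *minimum cut* is a cut for $O$ of the smallest possible size, which we denote by $r$.

If $C$ is a cut for $A$, substitution expresses $X_A(z)$ as a function of $X_C(z)$ and $z$. The following combines Menger's theorem with the classical lattice structure of minimum cuts (Picard and Queyranne, 1980).

**Lemma 3.2.** *There are $r$ vertex-disjoint paths from $S$ to $O$, and each minimum cut consists of one vertex from each path. There is a first minimum cut $T^+$, which is earliest on all these paths, and a last minimum cut $T^-$, which is latest on all of them. Both can be found from one maximum flow.*

We write
$$W^+=T^+\cap\mathrm{Nd},\qquad W^-=T^-\cap\mathrm{Nd}.$$

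**Example 3.1.** Let $N_0$ be a hidden ability, and let the inputs be $k$ test scores.

1. If $X_i=f_i(Z,N_0,N_i)$, the only minimum cut is $\{X_1,\dots,X_k\}$.
2. If $X_i=f_i(Z,N_0)$ and $k\ge2$, the only minimum cut is $\{N_0\}$.
3. If $X_1=f_1(Z,N_0)$ and $k=1$, then $T^+=\{N_0\}$ and $T^-=\{X_1\}$.

These three graphs illustrate the three cases of our main result. Proofs are in the appendix.

**Theorem 3.3.** *For every graph and set of inputs, the following hold.*

1. *If no minimum cut contains a non-descendant of $Z$, then for almost all models every invariant is constant.*
2. *If every minimum cut contains a non-descendant of $Z$, then almost all models have a non-constant blind invariant.*
3. *Otherwise, having only constant invariants and having a non-constant blind invariant both have positive measure.*

Linear models can be misleading here. In the first graph of Example 3.1, the mechanisms $X_i=N_0+N_i+iZ$ give the invariant $2X_1-X_2$. After almost any perturbation, however small, no non-constant invariant remains. This is true however many tests are taken.

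## 4 Counterfactual Invariance and the Extreme Cuts

We now describe the invariants, first from below and then from above.

### 4.1 The Last Cut Can Be Recovered

**Theorem 4.1.** *For almost all models, each $X_{T^-}(z)$ has a density, and there is a single Borel map $\psi$ such that*
$$\psi(X_O(z))=X_{T^-}(z)\quad\text{almost surely, for every }z.$$
*In particular, every function of $X_{W^-}$ is a blind invariant.*

For maps with no graphical structure, it is known that one spare coordinate generically gives injectivity almost everywhere (Sauer et al., 1991). The last cut identifies where a causal graph has such spare coordinates, much like the overdetermined block of Dulmage and Mendelsohn (1958).

### 4.2 But Invariants Cannot See Past the First Cut

One might expect every invariant to be a function of $X_{W^+}$. This needs one correction.

**Example 4.1.** Let the inputs be $X_1$, with parents $N_1,N_2$, and $X_2$, with parents $Z,N_1,N_3$. Then $W^+=\{X_1\}$. Take $X_1=N_1^2$ and $X_2=10\tanh N_1+\tanh N_3$. The predictor
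$$\mathbb 1\{X_1>4\}\operatorname{sign}X_2=\mathbb 1\{X_1>4\}\operatorname{sign}N_1$$
is invariant but is not a function of $X_1$. This persists under all small perturbations with Gaussian weights. The predictor detects which component of a level set of $X_1$ contains the noise.

We call the connected components of the level sets of $X_{W^+}:\mathbb R^m\to\mathbb R^{W^+}$ *pieces*. A *function of the piece* is a Lebesgue measurable function of $N$ that is constant on each piece. If $W^+=\emptyset$ there is only one piece.

**Theorem 4.2.** *For almost all models and all $z\neq z'$, there are events $G_1\subseteq G_2\subseteq\cdots$ with $P(G_n)\to1$, and finite constants $c_n$, with the following property. For every bounded predictor there is a function of the piece, $g$, such that for all $n$,*
$$\mathbb E\big[\mathbb 1_{G_n}(\hat Y(z)-g)^2\big]\le c_n\,\mathbb E\big[(\hat Y(z)-\hat Y(z'))^2\big].\tag{1}$$
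*In particular, every invariant is almost surely a function of the piece.*

The events and constants depend on the model but not on the predictor. Invariants are the common information of the potential outcomes in the sense of Gács and Körner (1973), so the theorem also bounds that common information.

The proof moves the noise in directions that leave one potential outcome fixed. An invariant cannot change under such moves, and we show that they connect almost all of almost every piece. The use of Lie brackets and orbits for this purpose comes from Chow (1939) and Sussmann (1973), and (1) resembles the Poincaré inequalities of Jerison (1986). The new steps are to compute the brackets for an arbitrary graph, and to show that no hypersurface blocks the moves.

We draw two consequences. The first is an exact classification.

**Corollary 4.3.** *Suppose $W^+=W^-=W$, and every directed path from a noise ancestor of $W$ to $O$ meets $W$. Then for almost all models the invariants are exactly the functions of $X_W$.*

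For instance, take hidden content $C=f(N_1,N_2)$, hidden style $D=f'(Z,C,N_3,N_4)$, and three inputs that each depend on $(Z,C,D)$. The noise has more dimensions than the inputs, yet the invariants are exactly the functions of $C$. As another instance, suppose every endogenous variable is observed and has its own noise, of higher dimension than itself. Then $W$ is the set of observed non-descendants, and the discrete classification of Fawkes and Evans holds unchanged.

The second consequence separates invariance from independence by a uniform gap.

**Corollary 4.4.** *Suppose $W^+=\emptyset$. For almost all models there is $c>0$ such that every binary predictor with $\frac14\le P(\hat Y(z)=1)\le\frac34$ satisfies $P(\hat Y(z)\ne\hat Y(z'))\ge c$ for all $z'\neq z$.*

By Theorem 4.1 the laws of the $X_O(z)$ have no atoms. Lyapunov's convexity theorem therefore gives a blind classifier with $P(\hat Y(z)=1)=\frac12$ for all $z$. If $Z$ is independent of the noise, this classifier is exactly independent of $Z$. Corollary 4.4 says that all such classifiers are bounded away from invariance.

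### 4.3 Both Bounds Are Attained

**Theorem 4.5.** *The following hold for every graph and set of inputs.*

1. *Draw the mechanisms as independent centred Gaussian processes with covariance $e^{-|x-x'|^2/2}$. With probability one, the invariants are exactly the functions of $X_{W^-}$. This property also has positive measure in the sense of Definition 2.2.*
2. *The property that the invariants are exactly the functions of $X_{W^+}$ has positive measure.*

*In both cases all the invariants are blind.*

So the gap between the two cuts cannot be closed from the graph alone. The first part uses the way that random mechanisms fold, possibly far into the tails of the noise. The second uses mechanisms that are invertible between the cuts, and that give different values of $Z$ disjoint input supports whenever $Z$ is an ancestor of an input.

## 5 Conclusion

We have shown that minimum cuts decide whether non-constant counterfactual invariants are exceptional, typical, or neither in smooth causal models. The first and last cuts give sharp bounds on what an invariant can depend on, and the upper bound extends to approximate invariance. Two questions remain: how large the constants in (1) are, and how the third case of Theorem 3.3 divides when the inputs are required to have the same support for every value of $Z$.

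## A Proofs

Throughout, $u\in\mathbb R^m$ is a value of the noise. Since the noise density is positive, "almost surely" means "for Lebesgue almost every $u$". Composing with $\arctan$ lets us assume that invariants are bounded. We fix the $r$ paths of Lemma 3.2, and write $\pi(v)$ for the predecessor of a non-noise vertex $v$ on one of them.

### A.1 Cuts, Ranks and Transversality

Call a set $T$ *tight* if the only cut for $T$ with at most $|T|$ vertices is $T$ itself. We use two facts.

**(C1)** *Every subset of $T^+$ is tight.* A cut for $T^+$ with at most $r$ vertices is a minimum cut. On each path it comes no later than $T^+$, so it equals $T^+$. For a cut $C$ for $T'\subseteq T^+$ with $|C|\le|T'|$, apply this to $C\cup(T^+\setminus T')$.

**(C2)** *If $C$ is a cut for $O$, $|C|\le r$, and $T^-$ covers every vertex of $C$, then $C=T^-$.* Indeed, $C$ is a minimum cut that comes no earlier than $T^-$ on each path.

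Give each edge $w\to v$ within $V$ a weight $\lambda_{wv}$. Define row vectors by $a_s=e_s^\top$ for $s\in S$, and otherwise by
$$a_v=\sum_{w\in\mathrm{Pa}(v)}\lambda_{wv}a_w.$$
Let $a_A$ be the matrix with rows $a_v$, $v\in A$. When $\lambda_{wv}=\partial f_v/\partial x_w$, this is the Jacobian of $X_A$.

**Lemma A.1.** *(a) In any DAG with source set $S$, the generic rank of $a_A$ is the smallest size of a cut for $A$. (b) If $T$ is tight, the complex weights at which $\operatorname{rank}a_T<|T|$ form a set of codimension at least two.*

*Proof.* Part (a) is the path formula of Lindström (1973) combined with Menger's theorem.

For (b), suppose $c^\top a_T=0$ with $c\ne0$. Extend $c$ by zero and define, in reverse topological order,
$$\mu_w=c_w+\sum_{v:\,w\to v}\lambda_{wv}\mu_v.$$
For $s\in S$, $\mu_s$ is an entry of $c^\top a_T$ and so vanishes. The support $J$ of $\mu$ therefore avoids $S$. It is non-empty, its last vertex lies in $T$, and $J\subseteq T\cup\mathrm{Pa}(J)$.

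A path from $S$ to $T$ either ends outside $J$ or enters $J$ from outside. Hence $(T\cup\mathrm{Pa}(J))\setminus J$ is a cut for $T$. It differs from $T$, so tightness gives $|\mathrm{Pa}(J)\setminus T|\ge|J|+1$.

For fixed $\mu$, each $w\in\mathrm{Pa}(J)\setminus T$ imposes a non-trivial affine equation on the weights of the edges leaving $w$. These equations involve disjoint variables, so they are independent. Up to scale, $\mu$ has $|J|-1$ parameters. The codimension is thus at least two for each of the finitely many $J$. ∎

We also use two standard tools.

**(I) Interpolation.** By varying its polynomial, we can prescribe the value and all derivatives up to order $m+1$ of a mechanism at any two distinct points. To see this, let $l$ be affine and vanish at just one of the points. The functions $\rho\, l^{m+2}p$ with $\deg p\le m+1$ have zero data at that point and arbitrary data at the other.

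**(T) Transversality.** Let $j(\theta,u)$ be a smooth submersion on an open set of pairs, and let $\Sigma$ be a real algebraic set of codimension at least $k$. For almost every $\theta$, the set $\{u:j(\theta,u)\in\Sigma\}$ is a finite union of submanifolds of codimension at least $k$. This is the parametric transversality theorem (Guillemin and Pollack, 1974), applied to each stratum of $\Sigma$.

For fixed $z$, the map $(\theta,u)\mapsto\lambda$ is a submersion. Its derivative in $\theta$ is block triangular in a topological order, with surjective diagonal blocks by (I). By Lemma A.1(a) and (T), for almost all models both $X_{T^+}(z)$ and $X_{T^-}(z)$ are submersions at almost every $u$. In particular they have densities.

### A.2 The Last Cut Can Be Recovered

*Proof of Theorem 4.1.* Write $T=T^-$. Let $V'$ be the set of vertices outside $T$ that have a directed path to $O$ avoiding $T$. Then $T$ covers every vertex of $V'$, and both $O$ and $\mathrm{Pa}(V')$ lie in $T\cup V'$. Given $z$ and $b\in\mathbb R^T$, the mechanisms determine the values on $V'$, and hence input values $\Phi_z(b)$. We claim that for almost all models and almost every $b$,
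$$\Phi_z(b)=\Phi_{z'}(b')\ \Longrightarrow\ b'=b,\qquad\text{for all }z,z',b'.\tag{2}$$

Take a failure of (2), and let $x,x'$ be the two configurations on $T\cup V'$. The set $J=\{v:x_v\neq x'_v\}$ meets $T$ and avoids $O$. Let $M$ consist of the vertices of $V'$ with a parent in $J$, together with the children of $Z$ in $V'$ if $z\ne z'$. Then $J\subseteq T\cup M$.

The set $C=(T\cup M)\setminus J$ is a cut for $O$. Indeed, consider the last vertex of $T$ on a path from $S$ to $O$. Either it lies outside $J$, or the path later leaves $J$ at a vertex of $M\setminus J$. Also, $T$ covers every vertex of $C$, and $C\neq T$. By (C2), $|C|\ge r+1$, which means $|M|\ge|J|+1$.

Now fix $J,z,z'$. Regard $x$ and $x'_J$ as unknowns, on the open set where $x_v\neq x'_v$ for all $v\in J$. They satisfy the structural equations for $x$ on $V'$ and for $x'$ on $M$. Where a vertex contributes two equations, they use different mechanisms or distinct arguments. So by (I), the residuals of these equations form a submersion in $\theta$.

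By (T), for almost every $\theta$ the solution set has dimension at most
$$(r+|V'|+|J|)-(|V'|+|M|)\le r-1.$$
Its projection to $b=x_T$ is null. A finite union over $J,z,z'$ proves (2).

Restrict the $\Phi_z$ to a Borel set of full measure on which (2) holds. By the Lusin–Souslin theorem they have Borel images and Borel inverses, and by (2) the inverses agree on overlaps. Let $\psi$ be their union, extended by zero. Since $X_T(z)$ has a density, $\psi(X_O(z))=X_T(z)$ almost surely. ∎

### A.3 But Invariants Cannot See Past the First Cut

We prove Theorem 4.2 in four steps. Write $T=T^+$, $W=W^+$ and $q=m-|W|$, and label $z,z'$ as $0,1$. If $r=m$, then $T=W=S$ by (C1), the pieces are points, and there is nothing to prove. So assume $r<m$, which gives $q\ge1$.

#### A.3.1 The brackets span every direction that fixes $W$

Let $H$ be the twin graph. It has two copies $v(0),v(1)$ of each descendant, and one shared copy $v(0)=v(1)$ of each non-descendant. We call the vertices $v(z)$ *world $z$*. Define weights and rows $a_v$ on $H$ as before. For generic weights we have the following.

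**(R)** *If $W\subseteq T'\subseteq T$ and $W$ does not cover $v$, then $a_{v(1)}$ is not in the row span of $a_{T'(0)}$. The same holds with the worlds exchanged.*

Indeed, a cut for $T'(0)\cup\{v(1)\}$ with at most $|T'|$ vertices would have to equal $T'(0)$, by (C1). But $T'(0)$ meets world 1 only in $W$, so it does not cover $v(1)$. Now apply Lemma A.1(a).

For each non-noise vertex $v$ of $H$ and each multi-index $\alpha\neq0$ on $\mathrm{Pa}(v)$, introduce an indeterminate $y_{v,\alpha}$ of *order* $|\alpha|$. It stands for $\partial^\alpha f_v$ at the current parent values, so $\lambda_{wv}=y_{v,e_w}$. Let $\mathbb K$ be the field of real rational functions in these indeterminates. A vector $\xi\in\mathbb K^m$ acts as a derivation of $\mathbb K$ through the chain rule,
$$\xi\cdot y_{v,\alpha}=\sum_{w\in\mathrm{Pa}(v)}y_{v,\alpha+e_w}\,(a_w\xi).\tag{3}$$
Put $[\xi,\zeta]=\xi\cdot\zeta-\zeta\cdot\xi$. Evaluating polynomial expressions in a model turns these operations into ordinary derivatives and Lie brackets on $\mathbb R^m$. Any finitely many values of the indeterminates are realised at a point by some mechanisms on $H$, chosen separately in the two worlds. So the Jacobi identity holds formally.

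For each set of $r+1$ columns, Cramer's rule gives a vector in $\ker a_{T(z)}$ whose entries are signed $r\times r$ minors or zero. Let $\Xi_z$ be the set of these vectors, and put $\Xi=\Xi_0\cup\Xi_1$. The vectors in $\Xi_z$ are polynomial in the weights of world $z$. They span $\ker a_{T(z)}$ wherever that matrix has rank $r$.

Let $L_1$ be the $\mathbb K$-span of $\Xi$, and let $L_{i+1}$ be the span of $L_i$ and $[\Xi,L_i]$. The dimensions increase strictly until the sequence stabilises. Hence $L=L_m$ is stable, and it is closed under brackets by the Jacobi identity.

**Lemma A.2.** $\ker a_W\subseteq L$.

*Proof.* List $T\setminus W$ in topological order as $t_1,\dots,t_k$, and put $T_j=W\cup\{t_1,\dots,t_j\}$. We show by downward induction that $L$ contains $\ker a_{T_j(0)}$ and $\ker a_{T_j(1)}$. This holds for $j=k$. Assume it for some $j\ge1$. By symmetry it suffices to treat $T_{j-1}(1)$.

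Since $T_j$ is tight, some parent $w$ of $t_j$ is not covered by $T_{j-1}$. A path to $w$ cannot pass through $t_j$, so $w$ is not covered by $T_j$ either. Every cut for $T_{j-1}\cup\mathrm{Pa}(t_j)$ is therefore a cut for $T_j$ that differs from $T_j$. It has at least $|T_{j-1}|+2$ vertices.

Put $t=t_j(1)$. Let $\mathbb K'$ be the subfield generated by the indeterminates at vertices other than $t$ and its descendants. The rows indexed by $T_j(0)$, $T_{j-1}(1)$ and $\mathrm{Pa}(t)$ have entries in $\mathbb K'$. By (R) and Lemma A.1(a), we can choose vectors over $\mathbb K'$ as follows:

- $\xi\in\ker a_{T_j(0)}$, with $b=a_{\mathrm{Pa}(t)}\xi\neq0$;
- $\zeta_1,\zeta_2\in\ker a_{T_{j-1}(1)}$, with $b_1=a_{\mathrm{Pa}(t)}\zeta_1$ and $b_2=a_{\mathrm{Pa}(t)}\zeta_2$ linearly independent.

The vector $\zeta=(a_t\zeta_2)\zeta_1-(a_t\zeta_1)\zeta_2$ lies in $\ker a_{T_j(1)}$. So every iterated bracket $\mathrm{ad}_\xi^n\zeta=[\xi,\dots,[\xi,\zeta]\dots]$ lies in $L$.

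View $b,b_1,b_2$ as linear forms in formal variables $(x_w)_{w\in\mathrm{Pa}(t)}$, and let $\Lambda$ be the linear map sending $x^\alpha$ to $y_{t,\alpha}$. The derivation $\xi$ preserves $\mathbb K'$, so (3) gives
$$\mathrm{ad}_\xi^n\zeta=\Lambda(b^nb_2)\,\zeta_1-\Lambda(b^nb_1)\,\zeta_2+\big(\text{terms free of all }y_{t,\alpha}\text{ with }|\alpha|>n\big).$$

Let $\ell$ be a $\mathbb K$-linear form vanishing on $L$. Choose $n$ larger than the order of every indeterminate in its coefficients. Apply $\ell$ to the display and compare the coefficients of the $y_{t,\alpha}$ with $|\alpha|=n+1$. This gives
$$b^n\big(\ell(\zeta_1)b_2-\ell(\zeta_2)b_1\big)=0$$
as a polynomial in $x$. Hence $\ell(\zeta_1)=0$. As $\ell$ was arbitrary, $\zeta_1\in L$. Finally $a_t\zeta_1=\Lambda(b_1)\neq0$, so
$$\ker a_{T_{j-1}(1)}=\ker a_{T_j(1)}\oplus\mathbb K\zeta_1\subseteq L.\qquad∎$$

Consequently some $q$ brackets of elements of $\Xi$, each of length at most $m$, have a non-zero $q\times q$ minor $R$. This is a polynomial in indeterminates of order at most $m$.

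#### A.3.2 A barrier can only depend on $W$

A hypersurface inside $\{R=0\}$ could block our moves if every vector in $\Xi$ were tangent to it. The next lemma identifies the polynomials for which this happens identically.

**Lemma A.3.** *Let $p$ be an irreducible real polynomial in the indeterminates, and suppose that $p$ divides $\xi\cdot p$ for all $\xi\in\Xi$. Let $J$ be the set of vertices of $H$ whose indeterminates occur in $p$. Then $W$ covers every vertex of $\mathrm{Pa}(J)$. In particular, in any model, the value of $p$ is a function of $X_W$.*

*Proof.* Fix $v\in J$ and $\xi\in\Xi$. Let $k\ge1$ be the largest order of an indeterminate at $v$ occurring in $p$. The indeterminates of order $k+1$ at $v$ occur in none of $p$, $\xi$ and the $a_w$. By (3) they enter $\xi\cdot p$ linearly, and their coefficients are the coefficients in $x$ of
$$\Big(\sum_{|\alpha|=k}\frac{\partial p}{\partial y_{v,\alpha}}x^\alpha\Big)\Big(\sum_{w\in\mathrm{Pa}(v)}(a_w\xi)\,x_w\Big).$$
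This product must vanish modulo $p$. The first factor does not, since $p$ cannot divide one of its own non-zero partial derivatives. As $p$ is prime,
$$p\ \text{ divides }\ a_w\xi\qquad\text{for all }w\in\mathrm{Pa}(J),\ \xi\in\Xi.\tag{4}$$

Suppose that some $w_*\in\mathrm{Pa}(J)$, say in world 1, is not covered by $W$. By (R), $a_{w_*}\xi\ne0$ for some $\xi\in\Xi_0$. Then (4) shows that $p$ involves only weights. Write the weights as $(\lambda_J,\lambda')$, where $\lambda_J$ are those of edges into $J$, so that $p=p(\lambda_J)$.

The complex zero set of $p$ has codimension one. By Lemma A.1(b), it contains a point at which $a_{T(0)}$ has rank $r$. Let $\lambda_J^*$ be the first block of that point. For generic $\lambda'$, the point $(\lambda_J^*,\lambda')$ is still a zero of $p$, and the rank there is still $r$. At that point $U=\ker a_{T(0)}$ has dimension $m-r$ and is spanned by $\Xi_0$. So (4) gives $a_wU=0$ for all $w\in\mathrm{Pa}(J)$.

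Now keep $U$ and $\lambda'$ fixed and change $\lambda_J$ arbitrarily. By induction in topological order, the restriction of every $a_v$ to $U$ is unchanged, because the altered weights only multiply zeros. Hence $a_{T(0)}$ and $a_{w_*}$ still vanish on $U$. Together they therefore have generic rank at most $r$, which contradicts (R). ∎

#### A.3.3 The moves connect almost every piece

We now evaluate $\Xi$ in a model, obtaining smooth vector fields on $\mathbb R^m$. Let $\mathcal G$ be the group generated by the flows of the fields $\chi\xi$, where $\xi\in\Xi$ and $\chi$ is smooth with compact support. A flow coming from $\Xi_z$ preserves $X_T(z)$, and hence $X_O(z)$. All of $\mathcal G$ preserves $X_W$.

Following Sussmann (1973), let $\mathcal D(u)$ be the span at $u$ of all pushforwards of the fields $\chi\xi$ by elements of $\mathcal G$. Then $\mathcal D$ is $\mathcal G$-invariant and $\mathcal D(u)\subseteq\ker dX_W(u)$. Differentiating along the flows shows that $\mathcal D(u)$ contains the value at $u$ of every iterated bracket of $\Xi$. Define
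$$\Gamma=\{u:\operatorname{rank}dX_W(u)=|W|,\ \dim\mathcal D(u)=q\}.$$
This set is open and $\mathcal G$-invariant. Its complement $B$ lies in the union of $\{R=0\}$ and the critical set of $X_W$.

**Lemma A.4.** *For almost all models, $B$ is null. Moreover, outside a null union of level sets of $X_W$, every piece meets $\Gamma$ in a non-empty connected set.*

*Proof.* The two worlds share some mechanisms, so we first deal with points where their arguments coincide. List $\mathrm{De}$ in topological order as $v_1,v_2,\dots$, and put
$$\delta_i=X_{v_i}(0)-X_{v_i}(1),\qquad \Delta_i=\{\delta_1,\dots,\delta_{i-1}\neq0,\ \delta_i=0\},\qquad\Delta=\bigcup_i\Delta_i.$$
Let $j_i(\theta,u)$ record the values, and the derivatives up to order $m+1$, of the mechanisms in world 0 and at $v_1(1),\dots,v_i(1)$.

Where $\delta_1,\dots,\delta_{i-1}\ne0$, each of $v_1,\dots,v_i$ either has separate mechanisms in the two worlds or is evaluated at two distinct points. By (I) and block triangularity, $j_i$ is a submersion there. For the same reason, the map recording these data on all of $H$ is a submersion off $\Delta$. By (T), the following hold for almost every $\theta$.

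1. The sets $\Delta$ and $\{R=0\}$ are null. Hence $B$ is null, since the critical set of $X_W$ is null by Section A.1.
2. Suppose an irreducible factor $p$ of $R$ does not divide $\xi\cdot p$ for some $\xi\in\Xi$. Then $\{p=\xi\cdot p=0\}\setminus\Delta$ has codimension at least two, because the two polynomials are coprime.
3. Suppose $W$ does not cover $v_i$. Then for some $\xi\in\Xi_0$, the set $\Delta_i\cap\{\xi\cdot\delta_i=0\}$ has codimension at least two.

To justify the third statement, choose a parent $w$ of $v_i$ not covered by $W$. Use (R) to choose $\xi\in\Xi_0$ with $a_{w(1)}\xi\neq0$. Then $\xi\cdot\delta_i=(a_{v_i(0)}-a_{v_i(1)})\xi$ is a non-zero polynomial in the weights, since the coefficient of $\lambda_{w(1)v_i(1)}$ is $-a_{w(1)}\xi$. The equation $\delta_i=0$ constrains only the value coordinates of $j_i$, so the two equations together have codimension at least two.

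Let $E$ be the union of the zero sets of the remaining factors of $R$, the zero sets of the remaining $\delta_i$, and the preimage of the critical values of $X_W$. By Lemma A.3, $E$ is a union of level sets of $X_W$. It is null by the first statement, Sard's theorem, and the fact that $X_W$ has a density.

The set $B\setminus E$ is covered by finitely many sets of codimension at least two and finitely many hypersurfaces of the form $\Sigma=\{F=0,\ \xi\cdot F\neq0\}$ with $\xi\in\Xi$. Each $B\cap\Sigma$ has zero $(m-1)$-dimensional Hausdorff measure. Otherwise, flowing along the transverse field $\xi$ would give the invariant set $B$ positive volume. Hence $\mathcal H^{m-1}(B\setminus E)=0$.

If a set is $\mathcal H^{m-1}$-null, then it meets almost every fibre of a locally Lipschitz map to $\mathbb R^{m-q}$ in an $\mathcal H^{q-1}$-null set (Federer, 1969, 2.10.25). So, outside a null union of level sets, each piece is a connected $q$-manifold that meets $B$ in a closed $\mathcal H^{q-1}$-null set. Such a set cannot disconnect it. For $q=1$ the set is empty. For $q\geq2$, in a coordinate ball, almost every ray from a point outside the set misses it. ∎

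#### A.3.4 The inequality

*Proof of Theorem 4.2.* Fix a model as in Lemma A.4. Regard $h_z=\hat Y(z)$ as a function of $u$, and put $\varepsilon^2=\mathbb E(h_0-h_1)^2$. Norms below are Lebesgue $L^2$ norms, and constants hidden by $\lesssim$ do not depend on the predictor.

Let $\gamma$ be a flow map of $\chi\xi$. If $\xi\in\Xi_0$ then $h_0\circ\gamma=h_0$. If $\xi\in\Xi_1$ then
$$h_0\circ\gamma-h_0=(h_0-h_1)\circ\gamma-(h_0-h_1).$$
This vanishes off the support of $\chi$, and the noise density is bounded below on that support. Thus $\|h_0\circ\gamma-h_0\|\lesssim\varepsilon$, uniformly over bounded flow times. By the triangle inequality and a change of variables, the same holds for any fixed finite composition of such flows.

Near a point of $\Gamma$, choose coordinates $(w,y)$ with $w=X_W$. Choose $q$ of the pushforward fields that form a basis of $\mathcal D$ at that point. Let $\Psi_\tau$ be the composition of their flows for times $\tau=(\tau_1,\dots,\tau_q)$. Each of these flows is a conjugate of a generating flow, so $\|h_0\circ\Psi_\tau-h_0\|\lesssim\varepsilon$ for $|\tau|\le1$.

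Write $\Psi_\tau(w,y)=(w,y')$. The map $(w,y,\tau)\mapsto(w,y,y')$ is a local diffeomorphism at our point and $\tau=0$. Integrating over $\tau$ gives an open coordinate box $Q=Q'\times Q''$ around the point, with compact closure inside the chart and inside $\Gamma$, such that
$$\int_{Q'}\int_{Q''}\int_{Q''}|h_0(w,y)-h_0(w,y')|^2\,dy\,dy'\,dw\lesssim\varepsilon^2.$$
Cover $\Gamma$ by such boxes $Q_1,Q_2,\dots$, and let $g_i(w)$ be the average of $h_0$ over the slice of $Q_i$ at level $w$. Then
$$\int_{Q_i}|h_0-g_i(X_W)|^2\lesssim\varepsilon^2.\tag{5}$$
Let $\nu_{ij}(w)$ be the volume of the slice of $Q_i\cap Q_j$ at level $w$, in the coordinates of $Q_i$. Applying (5) to both boxes gives
$$\int\nu_{ij}(w)\,|g_i(w)-g_j(w)|^2\,dw\lesssim\varepsilon^2.\tag{6}$$

Call the components of the sets $\Gamma\cap\{X_W=w\}$ *leaves*. For $u\in\Gamma$, let $i(u)$ be the least index of a box that meets the leaf through $u$. This is measurable, since the union of the leaves meeting a given box is open. Put $g(u)=g_{i(u)}(X_W(u))$, which is constant on leaves. By Lemma A.4, it agrees almost everywhere with a function of the piece.

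Let $G_n$ be the set of $u\in\Gamma$ for which there is a chain of distinct boxes among $Q_1,\dots,Q_n$ that starts with a box containing $u$, ends with $Q_{i(u)}$, and has $\nu_{ij}(X_W(u))\ge1/n$ at each step. Since leaves are connected, $G_n$ increases to $\Gamma$. On $G_n$,
$$|h_0-g|\le\sum_{i\le n}\mathbb 1_{Q_i}|h_0-g_i(X_W)|+\sum_{i,j\le n}\mathbb 1\{\nu_{ij}(X_W)\ge1/n\}\,|g_i(X_W)-g_j(X_W)|.$$
Square this and integrate over the first $n$ boxes. On them the noise density and the slice volumes are bounded, so (5) and (6) give (1). ∎

*Proof of Corollary 4.3.* One inclusion is Theorem 4.1. For the other, let $S_1$ be the noise ancestors of $W$, including any noise vertices in $W$, and put $S_2=S\setminus S_1$. Each piece is a product with $\mathbb R^{S_2}$. By Theorem 4.2, an invariant therefore equals some $g(u_{S_1})$ almost everywhere. Since $W\cup S_2$ is a cut for $O$, it also equals some $F(X_W,u_{S_2})$. By Fubini's theorem we may fix $u_{S_2}$ so that these agree for almost every $u_{S_1}$. ∎

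*Proof of Corollary 4.4.* Here $g$ is constant. Choose $n$ with $P(G_n)\ge\frac78$. Each label then occurs together with $G_n$ with probability at least $\frac18$. The left side of (1) is thus at least $\frac18(g^2+(1-g)^2)\ge\frac1{16}$. Take $c$ to be the minimum of $1/(16c_n)$ over the pairs $z\neq z'$. ∎

### A.4 Both Bounds Are Attained

*Proof of Theorem 4.5(1).* Each process has the expansion
$$f(x)=e^{-|x|^2/2}\sum_\alpha\beta_\alpha x^\alpha/\sqrt{\alpha!}$$
with independent standard normal $\beta_\alpha$. Conditioning on the coefficients of degree above $d$ gives a family in which $\theta$ has a positive density. Hence a property that holds with probability one has positive measure. Also, the exceptional models in Theorem 4.1 lie in a Borel set, namely the set where one of finitely many transversality conditions fails. By Fubini's theorem, the conclusion of Theorem 4.1 holds with probability one.

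It remains to prove the reverse inclusion. Write $T=T^-$ and $W=W^-$, and let $A$ be the set of vertices not covered by $T$. The vertices with a parent in $A$ are exactly the non-noise vertices of $A\cup T$. Call these vertices *free*.

*Step 1: translations approximate any free mechanisms.* Fix $a\in A$, and translate the argument $x_a$ simultaneously in all mechanisms that use it. This shift is mixing, because the processes are stationary and Gaussian with covariance tending to zero. By the expansion, their joint law has full support in the topology of $C^1$ convergence on compact sets. The ergodic theorem shows that, almost surely, the translates are dense.

Given offsets $\tau_v$ that vanish outside $A$, the variables $X_v-\tau_v$ follow the mechanisms $f_v(\,\cdot+\tau_{\mathrm{Pa}(v)})-\tau_v$. Only free mechanisms change, and the coordinates on $T$ are not shifted.

Prescribe any smooth targets for the free mechanisms, and choose the $\tau_a$ in reverse topological order. At the step for $a$, consider those $v$ whose earliest parent in $A$ is $a$. The offsets of $v$ and of its other parents are already fixed. By density, we can choose $\tau_a$ to bring all these mechanisms as close to their targets as we like. Later choices do not affect them.

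*Step 2: choosing the targets.* Fix two values $0,1$ of $Z$. A pair $b^0,b^1\in\mathbb R^T$ with $b^0_W=b^1_W$ determines values $x^0_v,x^1_v$ at every vertex covered by $T$. Call the pair *separated* if $x_v^0\neq x_v^1$ at every covered descendant.

A fixed pair that differs in every coordinate of $T\setminus W$ is almost surely separated. Indeed, in topological order, each further covered descendant evaluates either two independent processes or one process at two distinct points. By Fubini's theorem, almost surely almost every pair is separated.

Fix a separated pair. For $v\in A$, set $x_v^z=z$ if $v\in\mathrm{De}$ and $x_v^z=0$ otherwise. For a free vertex $v$, choose a target that in world $z$, near $x^z_{\mathrm{Pa}(v)}$, equals
$$x_v^z+\big(x_{\pi(v)}-x^z_{\pi(v)}\big)\ \text{ if }v\text{ is on one of the }r\text{ paths},\qquad x^z_v\ \text{ otherwise}.$$
The two prescriptions are compatible. They coincide for non-descendants, concern separate mechanisms for children of $Z$, and concern distinct points for other descendants. In the target model, the noise value $x^0_S+\omega$ gives $X_T(z)=b^z+\bar\omega$ for small $\omega$. Here $\bar\omega$ lists the coordinates of $\omega$ at the starts of the paths.

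*Step 3: passing to the limit.* An invariant gives bounded Borel functions with $\varphi_0(X_T(0))=\varphi_1(X_T(1))$ almost everywhere. This identity also holds in every translated model. Take translated models converging to the target.

On a small ball of $\omega$, the maps $X_T(z)$ then converge in $C^1$ to $b^z+\bar\omega$. So they eventually push Lebesgue measure forward to uniformly bounded densities. Approximating $\varphi_z$ locally in $L^1$ by continuous functions, we may pass to the limit:
$$\varphi_0(b^0+\bar\omega)=\varphi_1(b^1+\bar\omega)\quad\text{for almost every small }\bar\omega.$$
At Lebesgue points this gives $\varphi_0(b^0)=\varphi_1(b^1)$. That equality therefore holds for almost every pair with $b^0_W=b^1_W$. By Fubini's theorem, $\varphi_0$ is almost everywhere a function of $b_W$. Since $X_T(0)$ has a density, the invariant is a function of $X_W$. None of the probability-one events we used depends on the invariant. ∎

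*Proof of Theorem 4.5(2).* Write $T=T^+$ and $W=W^+$, and label the values of $Z$ as $0,\dots,k-1$. If an input descends from $Z$, fix a directed *signal path* from $Z$ to that input. Let $\sigma_v$ be $1$ on the signal path and $0$ elsewhere. Let $\kappa$ be smooth and equal to $10j$ on $[10j-2,10j+2]$ for $0\le j<k$.

We define a model as follows. A non-noise non-descendant equals $x_{\pi(v)}$ if it is on one of the $r$ paths, and $0$ otherwise. A descendant is the sum of two terms.

- The first is $10z$ at the vertex following $Z$ on the signal path. At later vertices of that path it is $\kappa$ of the preceding vertex. Elsewhere it is $0$.
- The second is $0$ off the $r$ paths. On them, it is $\tanh x_{\pi(v)}$ if $\pi(v)\in\mathrm{Nd}$, and $x_{\pi(v)}-\kappa(x_{\pi(v)})$ otherwise.

Take the family around this model with weights $e^{-|x|^2/2}$. For fixed $z$, use the coordinates $y_v=\tanh x_v$ on $\mathrm{Nd}$ and $y_v=x_v-10z\sigma_v$ on $\mathrm{De}$. As long as the latter lie in $(-2,2)$, the structural equations read
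$$y_v=y_{\pi(v)}+e_v(y_{\mathrm{Pa}(v)}),$$
with the first term omitted off the $r$ paths. The errors $e_v$ tend to zero uniformly in $C^1$ as $\theta\to0$, because the Gaussian weights dominate the factors $\cosh^2x_w$ that come from the change of coordinates.

For small $\theta$, all descendant coordinates therefore stay in $(-\frac32,\frac32)$, and $z$ can be read from the end of the signal path. Consider the map from $y_T$ to the coordinates at the ends of the $r$ paths. It is $C^1$-close to the identity on the box with sides $(-1,1)$ on $W$ and $(-\frac32,\frac32)$ on $T\setminus W$, so it is injective there. If there is no signal path, this map does not depend on $z$. In either case $X_T(z)$ is a single Borel function of $X_O(z)$, and all functions of $X_W$ are blind invariants.

Finally, consider the map of $\mathbb R^m$ that replaces the noise coordinates starting the paths through $W$ by $X_W$. It is uniformly $C^1$-close to the identity, so it is a diffeomorphism. The level sets of $X_W$ are therefore connected. By Theorem 4.2, for almost every small $\theta$ there are no other invariants. ∎

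### A.5 Counterfactual Invariance and the Causal Graph

*Proof of Theorem 3.3.* On each of the $r$ paths, the non-descendants form an initial segment. So some minimum cut meets $\mathrm{Nd}$ exactly when $W^+\neq\emptyset$, and every minimum cut does so exactly when $W^-\neq\emptyset$.

In the first case there is only one piece, and Theorem 4.2 applies. In the second case, Theorem 4.1 makes each coordinate of $X_{W^-}$ a blind invariant with a density. In the third case $W^-=\emptyset\neq W^+$, and the two parts of Theorem 4.5 give the two behaviours. ∎
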